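\documentclass{article}
\usepackage[top=1in,bottom=1in,left=1.25in,right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Assum}[Thm]{Hypothesis}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\md}{\mathop{}\!\mathrm{d}}
\newcommand{\me}{\mathrm{e}}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\ddt}{\frac{\md}{\md t}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\title{Hidden-field approximation of state-dependent Onsager dynamics by constant operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

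\begin{document}
\maketitle

\begin{abstract}
Spectral Onsager models describe mesoscopic fields through a free energy and transport operators that are Fourier multipliers. The operators of variable-mobility diffusion and fluid convection are not of this kind. We show that finitely many hidden fields remove this restriction in the sense of approximation, even when the multipliers are independent of the state.
For a local flux--force law with a smooth, bounded, uniformly elliptic and possibly non-symmetric matrix, we move all state dependence into an additional local energy. This term does not depend on the free energy and vanishes upon minimization over the hidden fields, whose number does not depend on the accuracy.
For coercive free energies with locally Lipschitz derivative that satisfy a G\aa rding inequality, the extended system is globally well-posed. It approximates regular solutions, their fluxes and their local dissipation to first order in a relaxation parameter. Under a compactness condition it also converges, along subsequences, to global weak solutions.
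We then show that a possibly nonlocal or degenerate transport operator, Lipschitz on bounded sets of a Sobolev space, admits such an approximation if and only if its symmetric part is nonnegative. In this generality the number of hidden fields may grow.
As an application, periodic constant-operator systems approach, in an iterated limit, the set of Leray--Hopf solutions of the Navier--Stokes equations in a bounded Lipschitz domain.
\end{abstract}

\section{Introduction}
A continuum model in non-equilibrium thermodynamics has two ingredients \cite{Onsager,deGroot}. A free energy ranks the states, and a transport operator determines how the system moves among them. The generalized Onsager principle combines the two as
\begin{equation}\label{eq:target}
\partial_tu=-\mL(u)\mu(u),\qquad \mL(u)=\mathcal M(u)+\mathcal W(u),\qquad \mu=\frac{\delta V}{\delta u},
\end{equation}
with $\mathcal M$ symmetric and positive semi-definite and $\mathcal W$ skew-symmetric. When the model is to be learned from data, the ingredients are of unequal difficulty. The free energy is a scalar, whereas $\mL$ is an operator-valued function of a field, subject to a sign constraint.

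Li, Zhu and Li \cite{LZL} made the operator tractable by requiring $\mL(u)$ to be a convolution on a periodic domain. Their program needs a hypothesis class that can be analyzed once and for all, and that still comes close to the systems of interest. They developed the analysis, and left fully state-dependent operators, complex geometries and other boundary conditions open. The restriction is substantial. The diffusion operator $-\nabla\cdot(a(u)\nabla\,\cdot\,)$ is not a convolution, and neither is the convection operator of a fluid or an operator that sees a wall. One would therefore expect a much larger class of operators to be necessary.

We prove that it suffices to add fields. We approximate \eqref{eq:target} by systems
\begin{equation}\label{eq:intro-lift}
\partial_tZ=-\mathbb L_\eps\frac{\delta U}{\delta Z},\qquad U(Z)=V(u)+\Pi(Z),\qquad Z=(u,\text{hidden fields}),
\end{equation}
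where $\mathbb L_\eps$ is a \emph{state-independent} Fourier multiplier with nonnegative symmetric part. The energy $\Pi$ has minimum zero over the hidden fields for every $u$. Neither $\Pi$ nor $\mathbb L_\eps$ depends on $V$. The construction thus reproduces the transport law itself, and it leaves the energy landscape intact. The results are as follows.
\begin{enumerate}
\item Every local flux--force law with a smooth, bounded and uniformly elliptic matrix, symmetric or not, can be encoded in a local energy $\Pi$ (Theorem~\ref{thm:realization}). The number of hidden fields depends only on the numbers of fluxes and of arguments of the matrix.
\item For such laws, and for coercive free energies with locally Lipschitz derivative and a G\aa rding inequality, \eqref{eq:intro-lift} is globally well-posed (Theorem~\ref{thm:wp}). Under a compactness condition, it converges along subsequences to global weak solutions of \eqref{eq:target} (Theorem~\ref{thm:weak}). It approximates regular solutions with error $\mathcal O(\eps)$ on bounded time intervals (Theorem~\ref{thm:rate}).
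\item Let $\mL(u)$ map the dual of a Sobolev space to that space and be Lipschitz in $u$ on bounded sets, with no locality or ellipticity assumed. Then \eqref{eq:target} is a limit of such systems if and only if $\mL+\mL^*\ge0$ (Theorem~\ref{thm:universal}). The number of hidden fields may now grow with the accuracy.
\item Navier--Stokes flow with no-slip walls in a bounded Lipschitz domain is obtained, in the sense of Leray and Hopf, as an iterated limit with periodic multipliers and a fixed number of hidden fields (Theorem~\ref{thm:ns}).
\end{enumerate}
The systems \eqref{eq:intro-lift} have matrix-valued symbols, their operators may be unbounded, and their hidden fields are controlled only in $L^2$. They have the spectral structure of \cite{LZL} but do not satisfy all of its functional-analytic hypotheses, so we prove their well-posedness directly.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:framework} states the hypotheses and constructs the hidden fields, and Section~\ref{sec:analysis} analyzes the resulting dynamics. Section~\ref{sec:applications} treats phase separation, incompressible flow and identifiability, and Section~\ref{sec:conclusion} discusses limitations. Longer arguments are sketched where they are stated and given in full in Appendix~\ref{app:proofs}.

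\section{Related works}\label{sec:related}
In finite dimensions, OnsagerNet and its stochastic extensions parameterize state-dependent matrices directly \cite{OnsagerNet,Zhu}. For fields, the operators have been taken to be Fourier multipliers \cite{LZL}, or multipliers composed with projections \cite{Sulskis}. Constant operators on a learned latent space are used in \cite{Schaffer}. Universal approximation is known for Fourier neural operators \cite{Kovachki}, but the approximants need not dissipate a free energy. We are not aware of a published approximation theorem for spectral Onsager models.

Auxiliary fields have a long history. Internal variables \cite{Coleman} turn memory into Markovian dynamics, and \cite{Ding} gives a recent Onsager formulation. Relaxation systems make conservation laws semilinear \cite{JinXin}, and our error estimate follows the relative entropy method for such limits \cite{Tzavaras}. Clebsch variables give certain Lie--Poisson systems a constant Poisson operator \cite{Marsden}, but they rely on the Jacobi identity. Fine-scale structure in an energy is known to modify the effective dissipation, both without noise \cite{Dondl} and with it \cite{Duncan}. These two works compute the dissipation produced by a given microstructure, while we prescribe the operator and construct the energy. Our requirement that one construction serve all free energies is close to the tilting principle of \cite{MMP}.

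Our construction borrows two classical devices. The first is Nash's decomposition of a metric into rank-one terms induced by spirals \cite{Nash}. Nash's embedding theorem has been used to embed flows in potential wells and wave equations \cite{Tao}, and to write mirror flows as Euclidean gradient flows \cite{Arora}. The second is the enforcement of a nonholonomic constraint by strong friction \cite{Caratheodory,Eldering}, which we combine with a constant gyroscopic coupling, as with the gyrator of network theory \cite{Tellegen}. Our contribution is to apply these devices to time-integrated fluxes, so that they produce arbitrary local Onsager operators including their skew parts, and to justify the limit for partial differential equations.

\section{Onsager principle with hidden fields}\label{sec:framework}
We first explain the mechanism in an example, then state the hypotheses, and finally give the general construction.

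\subsection{From state-dependent to constant operators}\label{sec:idea}
Write the equation $\partial_tu=\nabla\cdot(a(u)\nabla\mu)$ as
\[
\partial_tu=-\nabla\cdot j,\qquad a(u)^{-1}j=-\nabla\mu .
\]
The flux $j$ meets the resistance $1/a(u)$. Let each component of the flux turn a phase, $\eps\partial_t\theta_i=j_i$, and attach a complex field $h_i$ by a spring to the point $\varrho(u)\me^{\mi\theta_i}$. If $h_i$ has the constant friction coefficient $\eps^2$ and follows this point, it dissipates energy at the rate
\[
\eps^2|\partial_th_i|^2\approx\varrho(u)^2j_i^2 .
\]
A constant friction at the end of a lever of variable length thus acts as a variable resistance. The length $\varrho(u)$ appears only in the energy of the spring.

Two more ingredients are needed. First, $\partial_tu$ is in general only a distribution. We therefore let the lever depend on a relaxing copy $c$ of $u$, whose time derivative is controlled by the dissipation. Second, levers produce only symmetric resistances. Skew parts cannot in general be produced by variables that are functions of the state, because the pullback of a constant two-form is closed. This already excludes the resistance $j\mapsto j+u\times j$ on $\R^3$. We use additional phases that turn freely, are driven through friction, and are coupled to each other by a constant skew matrix.

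\subsection{Structural hypotheses}
Let $\Omega$ be a $d$-dimensional periodic box of any size, with Lebesgue measure normalized to total mass one. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, for fields with any number of components. The state space is $\X=H^{k_1}(\Omega)\times\dots\times H^{k_n}(\Omega)$ with $k_i\ge0$, and $\pair\cdot\cdot$ is the pairing of $\X^*$ with $\X$. A \emph{multiplier} is a real operator given by a matrix-valued Fourier symbol of at most polynomial growth.

\begin{Assum}[Flux--force structure]\label{hyp:operator}
The operator has the form
\begin{equation}\label{eq:local}
\mL(u)=\B\,A\bigl(x,\D u(x)\bigr)\,\B^*.
\end{equation}
Here $\B$ is a multiplier from $\R^m$-valued to $\R^n$-valued fields, and $\D:\X\to L^2(\Omega;\R^s)$ is a bounded multiplier. The matrix $A(x,c)$ is measurable in $x$ and $C^2$ in $c\in\R^s$, with bounded first and second $c$-derivatives. For some $\gamma\in(0,1]$, it takes values in
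\[
\mathcal K_\gamma=\{A\in\R^{m\times m}: |A|\le\gamma^{-1},\ \zeta\cdot A\zeta\ge\gamma|\zeta|^2\text{ for all }\zeta\},
\]
where $|A|$ is the operator norm.
\end{Assum}

This is the usual form of a constitutive law. The force $f=\B^*\mu$ drives the flux $j=-Af$, and $\partial_tu=\B j$ is the balance law. The symmetric and skew parts of $A$ give $\mathcal M$ and $\mathcal W$. Degenerate and unbounded matrices are treated in Theorems~\ref{thm:universal} and~\ref{thm:ns}.

\begin{Assum}[Free energy]\label{hyp:energy}
\leavevmode
\begin{enumerate}
\item[(a)] $V:\X\to[0,\infty)$ is Fr\'echet differentiable with bounded sublevel sets, and $\mu:\X\to\X^*$ is Lipschitz on bounded sets.
\item[(b)] For every ball in $\X$ there are $\alpha,\lambda>0$ such that
\begin{equation}\label{eq:garding}
\pair{\mu(u')-\mu(u)}{u'-u}\ge\alpha\|u'-u\|_\X^2-\lambda\|y\|^2
\end{equation}
whenever $u,u'$ lie in the ball and $u'-u=\B y$ with $y\in L^2$.
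\end{enumerate}
\end{Assum}

Part (a) corresponds to the conditions on $V$ in \cite{LZL}. Part (b) is a G\aa rding inequality, and it allows non-convex energies. It follows from (a) when $\B:L^2\to\X$ is bounded.

Let $\Y=\{y\in L^2(\Omega;\R^m):\B y\in\X\}$ with the graph norm. Fourier truncations converge in $\Y$. Hence $\pair\xi{\B y}=(\B^*\xi,y)$ whenever $y\in\Y$, $\xi\in\X^*$ and $\B^*\xi\in L^2$.

\begin{Def}
A \emph{weak solution} of \eqref{eq:target} with initial value $u_0$ is a function $u\in L^\infty_{\rm loc}([0,\infty);\X)$ such that $f=\B^*\mu(u)\in L^2_{\rm loc}([0,\infty);L^2)$ and
\[
u(t)=u_0-\B\int_0^tA(x,\D u)f\md t'\qquad\text{for all }t\ge0 .
\]
\end{Def}

\subsection{Hidden-field representation}
For $q\ge m$, let $E:\R^q\to\R^m$ be the projection onto the first $m$ coordinates. The subscripts $c$ and $\theta$ denote Jacobian matrices.

\begin{Def}
A \emph{realization} of $A$ consists of the following two objects.
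\begin{enumerate}
\item A constant $q\times q$ matrix $R=\kappa I+\operatorname{diag}(0_m,\Sigma)$, with $\kappa>0$ and $\Sigma$ skew-symmetric.
\item A map $\Psi(x,c,\theta)\in\R^N$, measurable in $x$, $2\pi$-periodic in each component of $\theta\in\R^q$, and $C^2$ in $(c,\theta)$. It is bounded together with these derivatives.
\end{enumerate}
We require that $G:=\Psi_\theta^\top\Psi_\theta$ be independent of $\theta$, and that
\begin{equation}\label{eq:realization}
\Psi_\theta^\top\Psi_c=0,\qquad E(R+G)^{-1}E^\top=A .
\end{equation}
\end{Def}

\begin{Thm}[Realization]\label{thm:realization}
Every $A$ as in Hypothesis~\ref{hyp:operator} has a realization with
\[
q=3m,\qquad N=q(q+1)(m^2+1),\qquad \Psi(x,c,\theta)=\Psi^0(A(x,c),\theta),
\]
where $R$ and $\Psi^0$ depend only on $m$ and $\gamma$. If $A$ is symmetric, one may take $q=m$ and $R=\kappa I$.
\end{Thm}

\begin{proof}
\emph{Step 1: making the skew part constant.} For $A\in\mathcal K_\gamma$ write $A^{-1}=S+\Theta$, with $S$ symmetric and $\Theta$ skew. Then $S\ge\gamma^3I$ and $|\Theta|\le\gamma^{-1}$. Put
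\[
J=\begin{pmatrix}0&I_m\\-I_m&0\end{pmatrix},\qquad
C_0=\begin{pmatrix}I_m\\ \Theta/2\end{pmatrix},\qquad
\omega=\frac{\gamma^5}{2},\qquad C_1=\sqrt{\frac{1+\omega^2}{\omega}}\,C_0 .
\]
We have $C_0^\top JC_0=\Theta$ and $|C_0|^2\le\frac54\gamma^{-2}$, so $S':=S-\omega C_0^\top C_0$ is positive definite. The matrix
\[
g(A)=\begin{pmatrix}S'+C_1^\top C_1&-C_1^\top\\-C_1&I_{2m}\end{pmatrix}
\]
represents the quadratic form $j\cdot S'j+|z-C_1j|^2$ and is therefore positive definite. By compactness, $g\ge2\kappa I$ on $\mathcal K_\gamma$ for some $\kappa>0$. Set $\Sigma=\omega J$ and $G(A)=g(A)-\kappa I$.

The lower right block of $R+G(A)$ is $I+\omega J$, whose inverse is $(I-\omega J)/(1+\omega^2)$. Its Schur complement is
\[
S'+C_1^\top\frac{\omega^2I+\omega J}{1+\omega^2}C_1=S'+\omega C_0^\top C_0+C_0^\top JC_0=A^{-1}.
\]
Thus $E(R+G(A))^{-1}E^\top=A$. The matrix $G(A)$ is smooth in $A$ and positive definite near $\mathcal K_\gamma$.

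\emph{Step 2: rank-one decomposition.} Let $D=q(q+1)/2$, and choose $\eta_1,\dots,\eta_D\in\R^q$ such that the matrices $\eta_i\eta_i^\top$ form a basis of the symmetric matrices. Their sum is positive definite. Given $A_*\in\mathcal K_\gamma$, we may apply an invertible linear map to the $\eta_i$ so that the sum equals $G(A_*)$. We then perturb the vectors to rational ones and clear denominators. This gives $\xi_i\in\mathbb Z^q$ and smooth positive functions $\beta_i$ with
\[
G(A)=\sum_{i=1}^D\beta_i(A)\,\xi_i\xi_i^\top\qquad\text{near }A_* .
\]
These neighborhoods cover $\mathcal K_\gamma\subset\R^{m^2}$. The cover has a finite open refinement $\{O_l\}$ that splits into $m^2+1$ families $I_0,\dots,I_{m^2}$ of pairwise disjoint sets. To obtain one, take a fine triangulation and let $I_b$ consist of the open stars, in its barycentric subdivision, of the barycenters of the $b$-dimensional simplices.

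Let $\beta_{l,i},\xi_{l,i}$ be a decomposition valid on $O_l$. Choose $\chi_l\in C_c^\infty(O_l)$ with $\sum_l\chi_l^2=1$ on $\mathcal K_\gamma$.

\emph{Step 3: spirals.} Define $\Psi^0\in\mathbb C^{D(m^2+1)}=\R^N$ by
\[
\Psi^0_{b,i}(A,\theta)=\sum_{l\in I_b}\chi_l(A)\sqrt{\beta_{l,i}(A)}\,\me^{\mi\xi_{l,i}\cdot\theta}.
\]
Locally in $A$, at most one term of each sum is nonzero. Its $A$-derivatives are real multiples of $\me^{\mi\xi_{l,i}\cdot\theta}$ and its $\theta$-derivatives are imaginary multiples, so they are orthogonal in $\R^2$. This proves the first identity in \eqref{eq:realization}. Moreover,
\[
\Psi_\theta^\top\Psi_\theta=\sum_{l,i}\chi_l^2\beta_{l,i}\,\xi_{l,i}\xi_{l,i}^\top=G(A),
\]
which proves the second. For symmetric $A$, omit Step 1 and use $G(A)=A^{-1}-\kappa I$ with $\kappa=\gamma/2$.
\end{proof}

Fix a realization. The hidden fields are $\theta$, $c$ and $h$, with values in $\R^q$, $\R^s$ and $\R^N$. In Theorem~\ref{thm:realization} their number is
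\begin{equation}\label{eq:count}
N_{\rm hid}(m,s)=s+3m+3m(3m+1)(m^2+1).
\end{equation}
For $Z=(u,\theta,c,h)$ and $\eps>0$, define
\begin{equation}\label{eq:U}
U(Z)=V(u)+\Pi(Z),\qquad \Pi(Z)=\frac12\int_\Omega\Bigl(|c-\D u|^2+|h-\Psi(x,c,\theta)|^2\Bigr)\md x,
\end{equation}
\begin{equation}\label{eq:LL}
\mathbb L_\eps=\begin{pmatrix}
\kappa^{-1}\B\B^*&(\kappa\eps)^{-1}\B E&0&0\\
(\kappa\eps)^{-1}E^\top\B^*&\eps^{-2}R^{-1}&0&0\\
0&0&\eps^{-2}I&0\\
0&0&0&\eps^{-2}I\end{pmatrix}.
\end{equation}
The upper left two-by-two block is $\mathcal TR^{-1}\mathcal T^*$, where $\mathcal Tv=(\B Ev,v/\eps)$. Hence $\mathbb L_\eps$ is a multiplier with nonnegative symmetric part. We call $(\Pi,\mathbb L_\eps)$ a \emph{lift}, and \eqref{eq:intro-lift} the lifted system. By Theorem~\ref{thm:realization}, the same operator $\mathbb L_\eps$ serves all laws with given $\B$, $s$ and $\gamma$. The matrix $A$ enters only the energy.

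\begin{Prop}[Energy landscape]\label{prop:landscape}
For all $u$ and $\theta$ we have $\min_{c,h}U=V(u)$, with the unique minimizer $c=\D u$, $h=\Psi(x,\D u,\theta)$. In particular, $U=V$ on the \emph{prepared states}
\[
Z[u]=\bigl(u,0,\D u,\Psi(x,\D u,0)\bigr).
\]
The minimax barrier of $U$ between $Z[u^0]$ and $Z[u^1]$ equals that of $V$ between $u^0$ and $u^1$.
\end{Prop}

\begin{proof}
The first claim is immediate from \eqref{eq:U}. Projecting a continuous path in $\X\times L^2$ to $\X$ does not raise the energy. Conversely, the continuous map $u\mapsto Z[u]$ lifts a path without changing the energy.
\end{proof}

\section{Theoretical analysis}\label{sec:analysis}
Hypotheses~\ref{hyp:operator} and~\ref{hyp:energy} are in force in Sections~\ref{sec:wp}--\ref{sec:convergence}, and a realization is fixed. We use the variables
\[
v=\eps\partial_t\theta,\quad w=\eps\partial_tc,\quad p=\frac{h-\Psi}{\eps},\quad r=c-\D u,\quad j=Ev,\quad f=\B^*\bigl(\mu(u)-\D^*r\bigr),
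\]
where $\Psi$ is evaluated at $(x,c,\theta)$. The lifted system then reads
\begin{equation}\label{eq:system}
\partial_tu=\B j,\qquad Rv=-E^\top f+\Psi_\theta^\top p,\qquad r=\eps(\Psi_c^\top p-w),\qquad \eps\partial_th=-p .
\end{equation}

\subsection{Global well-posedness}\label{sec:wp}
\begin{Thm}[Global existence and uniqueness]\label{thm:wp}
Let $\eps>0$, $u_0\in\X$, $\theta_0,c_0\in L^2$ and $h_0\in L^\infty$. The lifted system has a unique global solution with $u\in L^\infty_{\rm loc}([0,\infty);\X)$ and $\theta,c,h\in H^1_{\rm loc}([0,\infty);L^2)$. With $U_0=U(Z(0))$, it satisfies
\begin{equation}\label{eq:energy}
U(Z(t))+\int_0^t\bigl(\kappa\|v\|^2+\|w\|^2+\|p\|^2\bigr)\md t'=U_0 .
\end{equation}
A state is stationary if and only if $\B^*\mu(u)=0$ and $\Pi(Z)=0$.
\end{Thm}

\begin{proof}[Proof sketch]
We use the time-integrated flux as an unknown in place of $u$. The system becomes a Lipschitz perturbation of a convex gradient flow in $L^2$, because the skew part of $R$ acts only on the last $q-m$ phases. The details are in Appendix~\ref{app:wp}.
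\end{proof}

The same appendix shows that weak solutions of \eqref{eq:target} satisfy
\begin{equation}\label{eq:target-energy}
V(u(t))+\int_0^t(\B^*\mu,A\B^*\mu)\md t'=V(u_0).
\end{equation}
Their stationary states are thus also given by $\B^*\mu=0$. For every $\eps$, the lifted system has exactly the equilibria of the original one, up to the choice of phases.

\subsection{Recovery of the constitutive law}
Differentiating $\eps p=h-\Psi$ in time gives
\begin{equation}\label{eq:pt}
\eps^2\partial_tp=-p-\Psi_\theta v-\Psi_cw .
\end{equation}
We apply $\Psi_\theta^\top$ and use \eqref{eq:realization} and \eqref{eq:system} to obtain
$(R+G)v+E^\top f=-\eps^2\Psi_\theta^\top\partial_tp$.
Multiplication by $E(R+G)^{-1}$ yields the exact identity
\begin{equation}\label{eq:key}
j+A(x,c)f=-\eps^2\,\Gamma\,\partial_tp,\qquad \Gamma=E(R+G)^{-1}\Psi_\theta^\top .
\end{equation}
The rapidly turning phases have disappeared from the left-hand side, and the energy alone controls the right-hand side.

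\begin{Prop}[Consistency for all times]\label{prop:consistency}
There is a constant $C$, depending only on the realization, such that every solution in Theorem~\ref{thm:wp} satisfies
\begin{gather}
\int_0^\infty\bigl(\|j\|^2+\|f\|^2+\eps^{-2}\|r\|^2\bigr)\md t\le CU_0,\label{eq:bounds}\\
\sup_{t\ge0}\Bigl\|\int_0^t\bigl(j+A(x,c)f\bigr)\md t'\Bigr\|_{L^1(\Omega)}\le C\eps(1+U_0).\label{eq:consistency}
\end{gather}
\end{Prop}

\begin{proof}
By \eqref{eq:system}, $|j|+|f|+|r|/\eps\le C(|v|+|w|+|p|)$ pointwise, so \eqref{eq:energy} gives \eqref{eq:bounds}. Next, integrate \eqref{eq:key} by parts in time. Since $\eps\|p(t)\|\le\sqrt{2U_0}$, the boundary terms have $L^1$ norm at most $C\eps\sqrt{U_0}$. Since $\eps|\partial_t\Gamma|\le C(|v|+|w|)$, the remaining term has $L^1$ norm at most
\[
C\eps\int_0^\infty(\|v\|+\|w\|)\|p\|\md t\le C\eps U_0 .\qedhere
\]
\end{proof}

\subsection{Convergence of the dynamics}\label{sec:convergence}
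The first convergence result needs neither a regular solution nor prepared hidden fields.

\begin{Thm}[Convergence to weak solutions]\label{thm:weak}
Assume that
\begin{equation}\label{eq:compact}
\Y\cap(\ker\B)^\perp\ \text{is compactly embedded in }L^2 .
\end{equation}
Let $Z^\eps$ be lifted solutions with $u^\eps(0)=u_0$ and $\sup_\eps U(Z^\eps(0))<\infty$. Then every sequence $\eps\to0$ has a subsequence along which $u^\eps$ converges in $L^2(0,T;\X)$, for every $T$, to a weak solution of \eqref{eq:target} with initial value $u_0$.
\end{Thm}

Condition \eqref{eq:compact} holds if the nonzero singular values of the symbol of $\B$, weighted by the norm of $\X$, tend to infinity with the frequency.

\begin{proof}
Let $Y^\eps(t)$ be the orthogonal projection of $\int_0^tj^\eps\md t'$ onto $(\ker\B)^\perp$, so that $u^\eps=u_0+\B Y^\eps$. By \eqref{eq:energy}, the $u^\eps$ stay in a fixed ball of $\X$. By \eqref{eq:bounds}, the $Y^\eps$ are then bounded in $H^1(0,T;L^2)\cap L^\infty(0,T;\Y)$. Condition \eqref{eq:compact} and the Arzel\`a--Ascoli theorem give a subsequence converging in $C([0,T];L^2)$ for every $T$.

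Let $\delta$ denote the difference between two members of this subsequence. Inequality \eqref{eq:garding} and the definition of $f$ give
\[
\alpha\|\delta u\|_\X^2\le(\delta f,\delta Y)+(\delta r,\D\,\delta u)+\lambda\|\delta Y\|^2 .
\]
By \eqref{eq:bounds}, the integral of the right-hand side over $(0,T)$ tends to zero. Hence $u^\eps\to u$ in $L^2(0,T;\X)$.

It follows that $c^\eps\to\D u$ strongly in $L^2((0,T)\times\Omega)$. The forces $f^\eps$ are bounded in this space and converge to $f=\B^*\mu(u)$ as distributions, hence weakly. As $A$ is bounded and Lipschitz in $c$, the products $A(x,c^\eps)f^\eps$ converge weakly to $A(x,\D u)f$. By \eqref{eq:consistency}, $\int_0^tj^\eps\md t'$ converges to $-\int_0^tA(x,\D u)f\md t'$ as a distribution for every $t$. Applying $\B$ shows that $u$ is a weak solution.
\end{proof}

For regular solutions we obtain a rate, and we also recover where the energy is dissipated.

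\begin{Thm}[First-order approximation]\label{thm:rate}
Let $\bar u\in C^1([0,T];\X)$ solve \eqref{eq:target}, with $\bar\mu=\mu(\bar u)\in C^1([0,T];\X^*)$. Put $\bar f=\B^*\bar\mu$ and $\bar A=A(x,\D\bar u)$. Suppose that
\[
|\bar f|+|\partial_t\bar f|+|\D\partial_t\bar u|\le K\quad\text{on }[0,T]\times\Omega,
\]
and that
\begin{equation}\label{eq:taylor}
\bigl|\pair{\mu(u)-\bar\mu}{\partial_t\bar u}-\pair{\partial_t\bar\mu}{u-\bar u}\bigr|\le K\|u-\bar u\|_\X^2
\quad\text{whenever }V(u)\le V(\bar u(0)).
\end{equation}
For $\eps\le\eps_0$, the lifted solution starting from $Z[\bar u(0)]$ satisfies
\begin{gather*}
\sup_{t\le T}\|u-\bar u\|_\X+\|j+\bar A\bar f\|_{L^2((0,T)\times\Omega)}\le C\eps,\\
\bigl\|\kappa|v|^2+|w|^2+|p|^2-\bar f\cdot\bar A\bar f\bigr\|_{L^1((0,T)\times\Omega)}\le C\eps .
\end{gather*}
The constants $C$ and $\eps_0$ depend only on $T$, $K$, the norm of $\D$, the bounds of the realization, and the constants $\alpha,\lambda$ of a ball containing the sublevel set in \eqref{eq:taylor}.
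\end{Thm}

\begin{proof}[Proof sketch]
We compare the rates of the hidden fields with their expected values, and never compare the phases themselves. The relative energy contains the corrected spring extension $p+\Psi_\theta\bar v$, where $\bar v$ is the expected value of $v$. With this correction the leading coupling terms cancel. The details are in Appendix~\ref{app:rate}.
\end{proof}

By Taylor's formula, \eqref{eq:taylor} holds for some $K$ if the second derivative of $V$ is Lipschitz on bounded sets. The size of $\Omega$ enters the estimates only through the listed constants.

\subsection{Characterization of the approximable operators}
We now drop Hypothesis~\ref{hyp:operator} and consider operators with the Lipschitz property used in \cite{LZL}, without any convolution structure.

\begin{Thm}[Universality]\label{thm:universal}
Let $\mL(u):\X^*\to\X$ be bounded linear operators, with $u\mapsto\mL(u)$ Lipschitz on bounded subsets of $\X$. The following are equivalent.
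\begin{enumerate}
\item[(i)] $\pair\xi{\mL(u)\xi}\ge0$ for all $u\in\X$ and $\xi\in\X^*$.
\item[(ii)] There is a sequence of lifts, independent of $V$, with the following property. For every $V$ satisfying Hypothesis~\ref{hyp:energy}(a), both \eqref{eq:target} and the lifted systems have global solutions. The $u$-components of the lifted solutions from $Z[u_0]$ converge in $C([0,T];\X)$ to the solution from $u_0$, for every $T$ and uniformly for $u_0$ in compact sets.
\end{enumerate}
If (i) holds and $\mL$ is translation-equivariant, the densities of $\Pi$ can be chosen independent of $x$.

Suppose further that $\mL$ has the form \eqref{eq:local} with $\B,\D$ of finite rank and $A+A^\top\ge0$, where $A$ is bounded and Lipschitz for $c$ in bounded sets, uniformly in $x$. Then all the lifts can be chosen with $N_{\rm hid}(m,s)$ hidden fields.
\end{Thm}

\begin{proof}[Proof sketch]
The Fourier truncation of any operator has the form \eqref{eq:local}, once the whole truncated field, seen from the point $x$, is used as the argument $\D u(x)$. We regularize the resulting matrix and apply Proposition~\ref{prop:consistency}. Necessity follows from \eqref{eq:energy}. The details are in Appendix~\ref{app:universal}.
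\end{proof}

Within this class, the sign condition expressing the second law is the only obstruction to approximation by constant multipliers. The last statement covers the Fourier--Galerkin truncations of local laws of any differential order, including degenerate and purely conservative ones. For these, the number of hidden fields is independent of the resolution and of the accuracy.

\section{Applications}\label{sec:applications}

\subsection{Phase separation with variable mobility}\label{sec:ch}
Let $d\le3$ and consider the Cahn--Hilliard equation
\[
\partial_tu=\nabla\cdot(a(u)\nabla\mu),\qquad V(u)=\int_\Omega\Bigl(\tfrac12|\nabla u|^2+\tfrac14(1-u^2)^2\Bigr)\md x .
\]
Assume $\gamma\le a\le\gamma^{-1}$ and that $a\in C^2$ has bounded derivatives. Take $\X=H^1$, $\B=-\nabla\cdot$, $\D=I$ and $A=a(c)I$.

If $\delta=u'-u=\B y$, then $\|\delta\|^2\le\|y\|\|\nabla\delta\|$. Therefore
\[
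\pair{\mu(u')-\mu(u)}{\delta}\ge\|\nabla\delta\|^2-\|\delta\|^2\ge\tfrac12\|\delta\|_{H^1}^2-\tfrac98\|y\|^2,
\]
which is \eqref{eq:garding}. Condition \eqref{eq:compact} also holds.

The construction of Section~\ref{sec:idea} is a realization with $q=d$, $\kappa=\gamma/2$ and $R=\kappa I$. It uses $3d+1$ real hidden fields, and its energy is
\[
U=V(u)+\frac12\int_\Omega\Bigl(|c-u|^2+\sum_{i=1}^d\bigl|h_i-\sqrt{a(c)^{-1}-\kappa}\;\me^{\mi\theta_i}\bigr|^2\Bigr)\md x .
\]
Theorems~\ref{thm:wp} and~\ref{thm:weak} apply to all $u_0\in H^1$, and Theorem~\ref{thm:rate} applies to smooth solutions.

\subsection{Incompressible flow with walls}
Let $d\in\{2,3\}$ and $\nu>0$. Let $\mathcal O$ be either $\Omega$ or a Lipschitz domain whose closure lies inside the periodic cell. Denote by $\mathcal V$ the smooth divergence-free fields with compact support in $\mathcal O$, and by $H_\sigma$ their $L^2$ closure. Fields on $\mathcal O$ are extended by zero.

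For $u_0\in H_\sigma$, let $\mathrm{LH}(u_0)$ be the set of Leray--Hopf solutions on $[0,T]$. These are the weakly continuous $H_\sigma$-valued functions in $L^2(0,T;H^1_0(\mathcal O))$ that start from $u_0$ and satisfy
\begin{gather*}
\ddt(u,\phi)+\nu(\nabla u,\nabla\phi)+((u\cdot\nabla)u,\phi)=0\qquad\text{for all }\phi\in\mathcal V,\\
\tfrac12\|u(t)\|^2+\nu\int_0^t\|\nabla u\|^2\md t'\le\tfrac12\|u_0\|^2\qquad\text{for all }t\le T .
\end{gather*}

Take $\X=L^2(\Omega;\R^d)$, $V=\frac12\|u\|^2$, $\D=I$ and $\B^*\xi=(P\xi,\nabla P\xi)$, where $P$ is the \emph{periodic} Leray projector. For $\eta>0$ put $\sigma_\eta(c)=c/\sqrt{1+\eta|c|^2}$. Define $A_\eta(x,c)$ on pairs $(a,F)\in\R^d\times\R^{d\times d}$ by
\begin{equation}\label{eq:ns-matrix}
\begin{aligned}
(a',F')\cdot A_\eta(a,F)={}&\nu F':F+\bigl(\eta+\eta^{-1}\mathbf 1_{\Omega\setminus\mathcal O}(x)\bigr)a'\cdot a\\
&+\tfrac12\bigl(a'\cdot F\sigma_\eta(c)-a\cdot F'\sigma_\eta(c)\bigr).
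\end{aligned}
\end{equation}
The second line is a truncated convection term. The friction outside $\mathcal O$ is the penalization of \cite{Angot}. Each $A_\eta$ satisfies Hypothesis~\ref{hyp:operator} with $m=d+d^2$ and $s=d$.

\begin{Thm}[Navier--Stokes flow]\label{thm:ns}
Let $u^{\eta,\eps}$ be the $u$-component of the lifted solution for $A_\eta$ starting from $Z[u_0]$. For every $u_0\in H_\sigma$ and $T>0$,
\[
\lim_{\eta\to0}\ \limsup_{\eps\to0}\ \operatorname{dist}_{L^2((0,T)\times\Omega)}\bigl(u^{\eta,\eps},\mathrm{LH}(u_0)\bigr)=0 .
\]
\end{Thm}

The proof is in Appendix~\ref{app:ns}. Each approximating system is globally well-posed and has a periodic constant multiplier as its operator. The number of hidden fields depends only on $d$. Both convection and the shape of the wall are stored in the energy $\Pi$.

\subsection{Identifiability under partial observation}
For fully observed scalar fields, \cite{LZL} identifies a state-independent factorization up to scale, under irreducibility and nondegeneracy assumptions. When hidden fields are present, the visible trajectories need not determine $V$ in a stable way.

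To see this, let $\varphi\ge0$ be smooth, with $\frac12\le\varphi''\le2$ and bounded third and fourth derivatives. Use the lift of Section~\ref{sec:ch} with
\[
\X=L^2,\qquad V(u)=\int_\Omega\varphi(u)\md x,\qquad a=1/\varphi'' .
\]
The operator $\mathbb L_\eps$ is the same for all such $\varphi$. Since $a(u)\nabla\varphi'(u)=\nabla u$, Theorem~\ref{thm:weak} shows that $u^\eps$ converges to the solution of the heat equation for every one of them.

Equilibrium fluctuations do distinguish these models. On a finite grid, regard the $\theta_i$ as angles and integrate $\me^{-U/\vartheta}$ over $h$, then $c$, then $\theta$. At every temperature $\vartheta$ the result is a constant multiple of $\me^{-V/\vartheta}$. Thus the stationary density through which \cite{Zhu} identifies $V$ is exactly the visible marginal of the lifted Gibbs density.

\section{Conclusion}\label{sec:conclusion}
We have shown that the state dependence of an Onsager operator can be moved into the energy of finitely many hidden fields. For uniformly elliptic local laws and the free energies of Hypothesis~\ref{hyp:energy}, the lifted systems are globally well-posed and keep equilibria and barriers exactly. They reproduce regular solutions and their local dissipation to first order. Among operators that are Lipschitz on bounded sets, the limits of lifts are exactly those with nonnegative symmetric part.

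These are approximation results, and we have not examined training. The hidden fields relax on the time scale $\eps^2$, so the lifted systems are stiff. The count \eqref{eq:count} is far from optimal in examples, as Section~\ref{sec:ch} shows. For degenerate differential operators other than that of Theorem~\ref{thm:ns}, we approximate the Galerkin truncations, whose convergence is a separate question. It remains open how few hidden fields suffice, and whether lifts with additive noise reproduce the fluctuating dynamics of a state-dependent operator.

\appendix
\section{Detailed proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:wp}}\label{app:wp}
We use two facts from \cite[Chapter III]{Brezis}. Let $\Phi$ be a proper, convex and lower semicontinuous function on a Hilbert space $H$.
\begin{enumerate}
\item[(B1)] If $\mathcal N:H\to H$ is Lipschitz and $\Phi(z_0)<\infty$, there is a unique $z\in H^1_{\rm loc}([0,\infty);H)$ with $z(0)=z_0$ and $\mathcal N(z)-\dot z\in\partial\Phi(z)$ almost everywhere.
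\item[(B2)] If $z\in H^1(0,T;H)$, $\zeta\in L^2(0,T;H)$ and $\zeta\in\partial\Phi(z)$ almost everywhere, then $\Phi(z)$ is absolutely continuous with derivative $(\zeta,\dot z)_H$.
\end{enumerate}

\emph{A convex functional.} Put $Y=\eps E(\theta-\theta_0)$, so that $\partial_tY=j$ and $u=u_0+\B Y$. Let $\theta'$ denote the last $q-m$ phases. Choose $\rho$ such that $V(u)\le U_0$ implies $\|u\|_\X<\rho$, and take $\lambda$ from \eqref{eq:garding} for the closed ball of radius $\rho$. On $L^2\times L^2$ define
\[
\Phi(Y,c)=V(u)+\tfrac12\|c-\D u\|^2+\tfrac\lambda2\|Y\|^2\qquad\text{if }Y\in\Y\text{ and }\|u\|_\X\le\rho,
\]
and $\Phi=\infty$ otherwise.

By \eqref{eq:garding}, $\Phi$ is convex. It is continuous on its domain, a closed convex subset of $\Y\times L^2$, and hence weakly lower semicontinuous there. A sequence in the domain that converges in $L^2\times L^2$ is bounded in $\Y\times L^2$, so it converges weakly in that space. Thus $\Phi$ is lower semicontinuous on $L^2\times L^2$.

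Where $\|u\|_\X<\rho$, the function $\Phi$ is differentiable in all directions of $\Y\times L^2$. At such a point $\partial\Phi$ is nonempty exactly when $f\in L^2$, and then it consists of $(f+\lambda Y,r)$. As long as $\|u\|_\X<\rho$, the system \eqref{eq:system} is therefore equivalent to
\begin{equation}\label{eq:inclusion}
\begin{gathered}
\bigl(\kappa\partial_tY,\ \eps^2\partial_tc\bigr)+\partial\Phi(Y,c)\ni\bigl(\lambda Y+E\Psi_\theta^\top p,\ \eps\Psi_c^\top p\bigr),\\
\eps(\kappa I+\Sigma)\partial_t\theta'=\Psi_{\theta'}^\top p,\qquad \eps^2\partial_th=\Psi-h .
\end{gathered}
\end{equation}

\emph{Existence.} The last equation implies $|h|\le h_*:=\max(\|h_0\|_\infty,\sup|\Psi|)$. In the other equations we may thus replace $h$ by its pointwise projection onto the ball of radius $h_*$, without changing the solutions. All right-hand sides then become globally Lipschitz maps of $(Y,c,\theta',h)$ in $L^2$. Give $Y$ and $c$ the weights $\kappa$ and $\eps^2$ in the inner product. By (B1), \eqref{eq:inclusion} has a unique global solution.

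\emph{Energy identity.} Write $(\hat f+\lambda Y,\hat r)$ for the element of $\partial\Phi$ selected by \eqref{eq:inclusion}. Then \eqref{eq:system} holds with $\hat f,\hat r$ in place of $f,r$. By (B2),
\begin{equation}\label{eq:chain}
\ddt\Bigl[V(u)+\tfrac12\|r\|^2\Bigr]=(\hat f,j)+(\hat r,\partial_tc).
\end{equation}
The right-hand side equals $(\Psi_\theta^\top p-Rv,v)+(\Psi_c^\top p-w,w)$. By \eqref{eq:pt},
\[
\ddt\frac{\eps^2}2\|p\|^2=-\|p\|^2-(p,\Psi_\theta v+\Psi_cw).
\]
Adding the two identities and using $(Rv,v)=\kappa\|v\|^2$ gives \eqref{eq:energy}. In particular $V(u)\le U_0$, so $\|u\|_\X<\rho$ at all times. Hence $(\hat f,\hat r)=(f,r)$, and we have solved \eqref{eq:system}.

\emph{Uniqueness and equilibria.} On a bounded time interval, two solutions in the stated class both satisfy \eqref{eq:inclusion} once $\rho$ is large enough. They coincide by the monotonicity of $\partial\Phi$ and Gr\"onwall's inequality. A state is stationary exactly when $v=w=p=0$. By \eqref{eq:system}, this is equivalent to $p=0$, $r=0$ and $\B^*\mu=0$.

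Finally, let $u$ be a weak solution of \eqref{eq:target} and put $Y=-\int_0^tA\B^*\mu\md t'$. Applying (B2) to $\Phi$ without the term containing $c$, and with $\rho$ large, gives \eqref{eq:target-energy}.\qed

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}
Write $\bar c=\D\bar u$, $\bar G=G(x,\bar c)$ and $G=G(x,c)$, and put
\[
\bar v=-(R+\bar G)^{-1}E^\top\bar f .
\]
By \eqref{eq:realization}, $E\bar v=-\bar A\bar f$, so $\partial_t\bar u=\B E\bar v$. Both $\bar v$ and $\partial_t\bar v$ are bounded. With $\Psi_\theta$ evaluated along the lifted solution, define
\[
e=v-\bar v,\qquad y=\int_0^tEe\md t',\qquad b=\Psi_\theta\bar v,\qquad \tilde p=p+b .
\]
Then $u-\bar u=\B y$. Since $\Psi_\theta^\top b=G\bar v$ and $\Psi_c^\top b=0$, equations \eqref{eq:system} and \eqref{eq:pt} become
\begin{equation}\label{eq:relative}
\begin{aligned}
E^\top(f-\bar f)&=-Re+\Psi_\theta^\top\tilde p+(\bar G-G)\bar v,\\
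r&=\eps(\Psi_c^\top\tilde p-w),\\
\eps^2\partial_t\tilde p&=-\tilde p-\Psi_\theta e-\Psi_cw+\eps^2\partial_tb .
\end{aligned}
\end{equation}

Consider the relative energy
\[
\mathcal E=\mathcal E_1+\frac{\eps^2}2\|\tilde p\|^2+\lambda\|y\|^2,\qquad
\mathcal E_1=V(u)-V(\bar u)-\pair{\bar\mu}{u-\bar u}+\tfrac12\|r\|^2 .
\]
Both $u$ and $\bar u$ remain in the sublevel set of \eqref{eq:taylor}. Integrating \eqref{eq:garding} along the segment between them gives
\begin{equation}\label{eq:coercive}
\mathcal E\ge\frac\alpha2\|u-\bar u\|_\X^2+\frac12\|r\|^2+\frac\lambda2\|y\|^2 .
\end{equation}

We have $\pair{\bar\mu}{u-\bar u}=(\bar f,y)$ and $\ddt V(\bar u)=(\bar f,E\bar v)$. Together with \eqref{eq:chain}, this yields
\[
\ddt\mathcal E_1=(f-\bar f,Ev)-\pair{\partial_t\bar\mu}{u-\bar u}+(r,\partial_tc).
\]
By the definition of $f$,
\[
(f-\bar f,E\bar v)=\pair{\mu(u)-\bar\mu}{\partial_t\bar u}-(r,\partial_t\bar c).
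\]
Let $\mathcal Q$ be the expression inside the absolute value in \eqref{eq:taylor}. Then
\[
\ddt\mathcal E_1=(f-\bar f,Ee)+(r,\partial_tc-\partial_t\bar c)+\mathcal Q .
\]
We insert \eqref{eq:relative} and add the derivatives of the other two terms of $\mathcal E$. The terms $(\tilde p,\Psi_\theta e)$ and $(\tilde p,\Psi_cw)$ cancel. With $\mathcal I=\kappa\|e\|^2+\|w\|^2+\|\tilde p\|^2$, we are left with
\[
\ddt\mathcal E+\mathcal I=\mathcal Q+\bigl((\bar G-G)\bar v,e\bigr)+2\lambda(y,Ee)-\eps\bigl(\Psi_c^\top\tilde p-w,\partial_t\bar c\bigr)+\eps^2(\partial_tb,\tilde p).
\]

By \eqref{eq:taylor} and \eqref{eq:coercive}, $|\mathcal Q|\le C\mathcal E$. Also
\[
\|\bar G-G\|\le C\|c-\bar c\|\le C(\|r\|+\|u-\bar u\|_\X)\le C\sqrt{\mathcal E},
\]
so the second and third terms are at most $C\sqrt{\mathcal E\mathcal I}$. The fourth is at most $C\eps\sqrt{\mathcal I}$. For $\eps\le1$ we have $\eps|\partial_tb|\le C(1+|e|+|w|)$ pointwise, so the fifth is at most $C\eps(\sqrt{\mathcal I}+\mathcal I)$. For small $\eps$, Young's inequality now gives
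\[
\ddt\mathcal E+\tfrac12\mathcal I\le C\mathcal E+C\eps^2 .
\]
For the prepared initial state, $\mathcal E(0)=\frac12\eps^2\|b(0)\|^2\le C\eps^2$. By Gr\"onwall's inequality,
\[
\sup_{t\le T}\mathcal E+\int_0^T\mathcal I\md t\le C\eps^2 .
\]
Since $j+\bar A\bar f=Ee$, the first estimate of the theorem follows.

We have also shown that $v-\bar v$, $w$, $p+b$ and $G-\bar G$ are $\mathcal O(\eps)$ in $L^2((0,T)\times\Omega)$. Since $|b|^2=\bar v\cdot G\bar v$, the density $\kappa|v|^2+|w|^2+|p|^2$ is within $C\eps$ in $L^1$ of
\[
\bar v\cdot(R+\bar G)\bar v=-\bar f\cdot E\bar v=\bar f\cdot\bar A\bar f .
\]
This is the second estimate.\qed

\subsection{Proof of Theorem~\ref{thm:universal}}\label{app:universal}
\emph{Necessity.} Assume (ii). Given $u_0$ and $\xi$, choose $u_*\in\X$ such that $V(u)=\frac12\|u-u_*\|_\X^2$ has $\mu(u_0)=\xi$. This $V$ satisfies Hypothesis~\ref{hyp:energy} for every $\B$. By \eqref{eq:energy}, lifted solutions from $Z[u_0]$ satisfy $V(u(t))\le V(u_0)$, and so does their limit. Differentiating at $t=0$ gives (i).

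\emph{Sufficiency.} Assume (i). The vector field $\mL\mu$ is Lipschitz on bounded sets and $V$ does not increase, so \eqref{eq:target} has a global continuous flow. We construct the lifts in three steps.

\emph{Step 1: a local form for the truncated operator.} Let $\mP_k$ be the Fourier projection onto the space $H_k$ of real fields with mode indices of size at most $k$. Identify $H_k$, with its $L^2$ inner product, with a Euclidean space $\R^m$. Write $\tau_xu=u(\cdot+x)$, and define
\[
\D u(x)=\tau_x\mP_ku\in H_k,\qquad \B y=\int_\Omega\tau_{-x}[y(x)]\md x\in H_k .
\]
These are finite-rank multipliers, and $\B^*=\D$. For $c\in H_k$, define an operator on $H_k$ by
\[
A^0(x,c)=\tau_x\mP_k\,\mL(\tau_{-x}c)\,\tau_{-x}.
\]
Its symmetric part is nonnegative by (i). It is independent of $x$ if $\mL$ is translation-equivariant. Since $\Omega$ has mass one,
\[
\B A^0(x,\D u)\B^*=\mP_k\mL(\mP_ku)\mP_k=:\mL^k(u).
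\]
In the situation of the last statement of the theorem, we skip this step. We keep the given $\B$ and $\D$, and set $A^0=A$ and $\mL^k=\mL$.

\emph{Step 2: regularization and lifting.} In both cases $\B:L^1\to\X$ and $\D:\X\to L^\infty$ are bounded. In particular, Hypothesis~\ref{hyp:energy}(b) follows from (a). Multiply $A^0$ by a nonnegative cutoff in $c$, mollify in $c$, and add a small positive multiple of the identity. This produces a matrix $A_k$ satisfying Hypothesis~\ref{hyp:operator}, with
\begin{equation}\label{eq:reg}
\bigl\|\B A_k(x,\D u)\B^*-\mL^k(u)\bigr\|_{\X^*\to\X}\le1/k\qquad\text{for }\|u\|_\X\le k .
\end{equation}
Lift $A_k$ by Theorem~\ref{thm:realization}. Along a lifted solution,
\[
A_k(x,c)f-A_k(x,\D u)\B^*\mu=\bigl(A_k(x,c)-A_k(x,\D u)\bigr)f-A_k(x,\D u)\B^*\D^*r .
\]
The $L^1$ norm of this expression is at most $C_k\|r\|(1+\|f\|)$. Proposition~\ref{prop:consistency} therefore gives, for the solution from $Z[u_0]$,
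\begin{equation}\label{eq:residual}
\Bigl\|u(t)-u_0+\int_0^t\B A_k(x,\D u)\B^*\mu(u)\md t'\Bigr\|_\X\le C_k'\,\eps\,(1+V(u_0))(1+t).
\end{equation}
The constant $C_k'$ does not depend on $V$, $u_0$, $t$ or $\eps$. We define the $k$th lift by choosing $\eps=1/(kC_k')$, and denote the $u$-component of its solution by $u_k$.

\emph{Step 3: convergence.} Fix $V$, $T$ and a compact set of initial values, and let $\bar u$ be the corresponding solutions of \eqref{eq:target}. By \eqref{eq:energy}, all $u_k$ and $\bar u$ stay in one ball of $\X$. By \eqref{eq:reg} and \eqref{eq:residual},
\[
u_k(t)=u_0-\int_0^t\mL^k(u_k)\mu(u_k)\md t'+\mathcal O(1/k)
\]
uniformly in $t\le T$ and $u_0$.

The maps $u\mapsto\mL^k(u)\mu(u)$ are Lipschitz on this ball, uniformly in $k$. They converge pointwise to $\mL(u)\mu(u)$, because the $\mP_k$ are contractions converging strongly to the identity on $\X$ and $\X^*$. The convergence is therefore uniform on the compact set swept out by the solutions $\bar u$ up to time $T$. Subtracting the integral equation for $\bar u$ and applying Gr\"onwall's inequality proves (ii).\qed

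\subsection{Proof of Theorem~\ref{thm:ns}}\label{app:ns}
Hypothesis~\ref{hyp:energy} holds for $V=\frac12\|u\|^2$. The nonzero singular values of the symbol of $\B$ at the wave vector $k$ equal $(1+|k|^2)^{1/2}$, so \eqref{eq:compact} holds. By Theorem~\ref{thm:weak}, as $\eps\to0$ the distance from $u^{\eta,\eps}$ to the set of weak solutions for $A_\eta$ tends to zero. It remains to show that every sequence $u^\eta$ of such weak solutions, with $\eta\to0$, has a subsequence converging in $L^2((0,T)\times\Omega)$ to an element of $\mathrm{LH}(u_0)$.

\emph{Uniform bounds.} The fields $u^\eta$ are divergence-free on $\Omega$, because $u_0$ is and the range of $\B$ consists of such fields. Identity \eqref{eq:target-energy} reads
\begin{equation}\label{eq:ns-energy}
\tfrac12\|u^\eta(t)\|^2+\int_0^t\Bigl(\nu\|\nabla u^\eta\|^2+\eta\|u^\eta\|^2+\eta^{-1}\|\mathbf 1_{\Omega\setminus\mathcal O}u^\eta\|^2\Bigr)\md t'=\tfrac12\|u_0\|^2 .
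\end{equation}
For $\phi\in\mathcal V$, with $\sigma=\sigma_\eta(u^\eta)$, the equation gives
\begin{equation}\label{eq:ns-weak}
\begin{aligned}
\ddt(u^\eta,\phi)={}&-\nu(\nabla u^\eta,\nabla\phi)-\eta(u^\eta,\phi)\\
&-\tfrac12\bigl((\sigma\cdot\nabla)u^\eta,\phi\bigr)+\tfrac12\bigl((\sigma\cdot\nabla)\phi,u^\eta\bigr).
\end{aligned}
\end{equation}
Since $|\sigma|\le|u^\eta|$, the right-hand side is bounded in $L^2(0,T)$ uniformly in $\eta\le1$. Choose a sequence $\phi_i\in\mathcal V$ that is dense in $H_\sigma$. Along a subsequence, $(u^\eta(t),\phi_i)$ converges uniformly on $[0,T]$ for every $i$.

\emph{Strong convergence.} For every $\delta>0$ there is an integer $l$ such that all divergence-free $z\in H^1(\Omega)$ satisfy
\begin{equation}\label{eq:ehrling}
\|z\|\le\delta\|z\|_{H^1}+l\Bigl(\|\mathbf 1_{\Omega\setminus\mathcal O}z\|+\sum_{i\le l}|(z,\phi_i)|\Bigr).
\end{equation}
Otherwise, normalized counterexamples would have a limit $z\in H^1$ by Rellich's theorem. This limit has norm one, is divergence-free, vanishes outside $\mathcal O$, and is orthogonal to $H_\sigma$. Since $\mathcal O$ is Lipschitz, $z\in H_0^1(\mathcal O)$. The divergence-free elements of this space form the $H^1$ closure of $\mathcal V$ \cite[Chapter I, Theorem 1.6]{Temam}, so $z\in H_\sigma$, a contradiction. For $\mathcal O=\Omega$ the same conclusion follows from Fourier series.

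Apply \eqref{eq:ehrling} to $u^\eta-u^{\eta'}$ and take $L^2(0,T)$ norms. By \eqref{eq:ns-energy} and the convergence of the $(u^\eta,\phi_i)$, the subsequence is Cauchy in $L^2((0,T)\times\Omega)$. Its limit $u$ is divergence-free and lies in $L^2(0,T;H_0^1(\mathcal O))$.

\emph{Identification of the limit.} The gradients converge weakly in $L^2$. The maps $\sigma_\eta$ are $1$-Lipschitz and converge pointwise to the identity, so $\sigma_\eta(u^\eta)\to u$ strongly in $L^2$. We may therefore pass to the limit in the time-integrated form of \eqref{eq:ns-weak}. As $\nabla\cdot u=0$, the last two terms combine to $-((u\cdot\nabla)u,\phi)$.

The uniform limits of $(u^\eta(t),\phi_i)$ define a weakly continuous $H_\sigma$-valued representative of $u$ with $u(0)=u_0$. The energy inequality follows from \eqref{eq:ns-energy} by weak lower semicontinuity. Hence $u\in\mathrm{LH}(u_0)$.\qed

\end{document}
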